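# Confidence Regions for Linear Dynamical Systems with Asymmetric Noise: Minimax Size and Second-Order Robustness

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carè, Csáji and Campi made the Sign-Perturbed Sums (SPS) method robust to noise whose asymmetric deviation is at most η. We determine, up to constants, how large confidence regions with such a guarantee have to be. We consider stable finite-order linear systems with a stable predictor and a bounded, deterministic, persistently exciting input, with η bounded away from one. Size is measured under noise whose magnitudes are comparable to a common, unknown, non-degenerate law with two logarithmic moments. For independent noise and n observations, the minimax diameter for the plant is of order η + 1/√n. For the noise model, which in the ARX case is determined by the autoregressive polynomial, it is of order (η² + 1/√n)/log(e + η²√n). Thus the noise model retains the parametric rate up to η of order $n^{-1/4}$, and is identified consistently at every fixed η < 1. If the noise may be dependent, η² is replaced by η. We also show that the sign-enumeration technique of robust SPS cannot beat this slower rate, whichever test it is applied to.**

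## I. Introduction

Finite-sample identification methods certify a model by means of a confidence region that is valid for the data record at hand. SPS [2], [3] does so for independent noise that is symmetric about zero. Since exact symmetry is difficult to justify, Carè, Csáji and Campi [1] introduced the *asymmetric deviation* of a random variable, and a version of SPS that only needs a bound η on it. Their simulations suggest that the resulting regions are moderately larger than the standard ones.

This leaves open how much accuracy *must* be given up for robustness, and whether a region can still shrink to a point when η is fixed. We answer both questions for linear dynamical systems. The answers differ for the plant and for the noise model.

### A. Problem Setting

For a power series $v(z)=\sum_j v_jz^j$ and a signal $X$, let $(vX)_t\triangleq\sum_jv_jX_{t-j}$ and $\|v\|\triangleq\sum_j|v_j|$. All signals vanish for $t\le0$. The data are generated by

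$$Y_t=(a^*Y)_t+(b^*U)_t+N_t,\qquad t=1,\dots,n. \tag{1}$$

Equivalently, $Y=GU+HN$, with *plant* $G=b^*/(1-a^*)$ and *noise model* $H=1/(1-a^*)$. The residuals of a candidate $\theta=(a,b)$ are $\varepsilon_t(\theta)\triangleq Y_t-(aY)_t-(bU)_t$.

Fix an integer $d\ge1$ and numbers $\rho\in(0,1)$, $K\ge3$, $\alpha\in(0,1/4)$. Put $m=2d$. The letters $c,C$ denote positive constants that depend only on $(d,\rho,K,\alpha)$. Three assumptions are in force throughout.

**A1.** $\theta^*=(a^*,b^*)\in\Theta$. Here $\Theta$ consists of the pairs $(a,b)$ of real rational functions that vanish at zero and have numerator and denominator degrees at most $d$, and for which the $j$th coefficients of $a$, $b$ and $1/(1-a)$ are at most $K\rho^j$ in modulus.

**A2.** The input is deterministic, $|U_t|\le K$, and $\frac1n\sum_{t=1}^n\varphi_t\varphi_t^{\mathrm T}\succeq I/K$, where $\varphi_t=(U_{t-1},\dots,U_{t-m})^{\mathrm T}$.

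**A3.** With $\mathcal F_t=\sigma(N_1,\dots,N_t)$ and a known $\eta\in[0,1-1/K]$,

$$\big|\,\mathbb E[\,\mathrm{sign}(N_t)\mid |N_t|,\mathcal F_{t-1}\,]\,\big|\le\eta\quad\text{a.s., for all }t.$$

A1 accommodates ARX, ARMAX and Box–Jenkins models. We write $\mathcal D_\eta$ for the class of noises satisfying A3, and $\mathcal I_\eta$ for its subclass with independent terms. The latter is the noise class of [1].

Coverage will be required on the whole of these classes. Size bounds need some control of the noise magnitudes. We call a noise *regular* if there are a law $\mu$ on $[0,\infty)$ and numbers $\sigma_t\in[1/K,1]$ such that

$$\begin{gathered}K^{-1}\mu\le\mathrm{Law}\big(|N_t|/\sigma_t\mid\mathcal F_{t-1}\big)\le K\mu\quad\text{for all }t,\\ \mu\big((1/K,\infty)\big)\ge1/K,\qquad \int\log^2(1+y)\,d\mu(y)\le K.\end{gathered} \tag{2}$$

The law $\mu$ is unknown. It may be discrete, bounded, or without a mean. The sign bias may change arbitrarily with time and magnitude, within A3.

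### B. Asymmetric Noise in the Literature

Size bounds for SPS are available under symmetry [4]. Symmetry can be replaced by exchangeability of the noise [5] or by randomisation of the input [6], but neither is available under A2 and A3. The guarantees of [1] concern coverage, for regressors that do not depend on the noise.

The class $\mathcal I_\eta$ corresponds to Rosenbaum's sensitivity model for matched pairs [7]. In that location problem, Howard and Pimentel [8] showed that tests based on extreme observations overcome any fixed bias when the tails are Gaussian.

The closest minimax results that we know concern i.i.d. data. Diakonikolas, Gao, Kane, Pensia and Xie [9] study Gaussian regression with a fraction $\epsilon$ of corrupted responses. In fixed dimension they obtain the rate $n^{-1/2}+\epsilon/\sqrt{\log(e+n\epsilon^2)}$ by selecting regressors with a large projection. We use the same selection idea in our first family of tests. Ma, Verchand, Gao and Samworth [10] obtain similar rates for confidence intervals for a Gaussian mean with missing data. In these works the logarithmic gain depends on the tails. Ours holds for every regular noise, and for independent noise our bound is quadratic in the perturbation.

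Three further ingredients are classical. Products of residuals underlie the LSCR method [11]. Biases multiply under products of independent signs, but not of dependent ones [12]. Finally, our lower bound decouples pair interactions by auxiliary random signs, a variant of the discrete Hubbard–Stratonovich transformation [13].

### C. Aim and Structure

For a noise class, define the *minimax $a$-diameter* as the infimum of the numbers $r$ for which some, possibly randomised, region $\widehat\Theta\subseteq\Theta$ has the following two properties for every $\theta^*\in\Theta$.

- For every noise in the class, $\mathbb P\{\theta^*\in\widehat\Theta\}\ge1-\alpha$.
- For every regular noise in the class, with probability at least $1-\alpha$, all $\theta,\theta'\in\widehat\Theta$ satisfy $\|a-a'\|\le r$.

The minimax $b$-diameter is defined in the same way. Let

$$r_n(\gamma)\triangleq\frac{\gamma+n^{-1/2}}{\log(e+\gamma\sqrt n)},$$

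so that $n^{-1/2}\le r_n(\gamma)\le\gamma+n^{-1/2}$.

*Theorem 1 (Minimax Size):* Under A1–A3, the minimax diameters lie between $c$ and $C$ times the following quantities.

| Noise class | $a$-diameter | $b$-diameter |
|---|---|---|
| Independent, $\mathcal I_\eta$ | $r_n(\eta^2)$ | $\eta+n^{-1/2}$ |
| Dependent, $\mathcal D_\eta$ | $r_n(\eta)$ | $\eta+n^{-1/2}$ |

In each row, one region attains both bounds. The lower bounds remain true if coverage is required only for regular noise.

The two columns also give the rates for $H$ and $G$. Indeed, $H-H'=HH'(a-a')$ and $G-G'=H(b-b')+b'(H-H')$, and the lower bounds for $b$ will be proved at $a=0$.

Section II constructs the regions and proves their coverage. Section III bounds their size. Section IV proves the lower bounds and applies them to robust SPS.

## II. A Second-Order Robust Algorithm

Two heuristics motivate the construction. First, the product of two independent noise signs has bias at most $\eta^2$, whereas an error $\delta$ in $a$ creates a serial correlation of order $\delta$.

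Second, let $x$ be the level that the noise exceeds with probability $e^{-p}$. The logarithm of the tail probability falls by $p$ over a distance $x$. The output also reaches size $x$ occasionally, and the error $\delta$ then shifts a later residual by about $\delta x$. A suitable score responds by about $(p/x)\,\delta x=p\delta$. The unknown level $x$ cancels, and $p$ can be of logarithmic size.

### A. Preliminaries

A3 implies that, for every bounded odd function $\psi$,

$$\big|\mathbb E[\psi(N_t)\mid\mathcal F_{t-1}]\big|\le\eta\,\mathbb E[\,|\psi(N_t)|\mid\mathcal F_{t-1}]. \tag{3}$$

It also implies that each of the events $\{N_t\ge0\}$ and $\{N_t\le0\}$ has probability at least $(1-\eta)/2$, given $|N_t|$ and $\mathcal F_{t-1}$.

Let $\mathcal R$ be the set of real series $P/Q$ with $P(0)=0$, $\deg P\le m$ and $Q=\prod_{i=1}^m(1-\nu_iz)$, where $|\nu_i|\le\rho$. It contains all scalar multiples of $a-a'$ and $b-b'$, for $\theta,\theta'\in\Theta$.

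*Lemma 1:* Let $v\in\mathcal R$, $(a,b)\in\Theta$ and $g=v/(1-a)$. Then

$$|v_j|+|g_j|\le C\rho^{j/2}\|v\|,\qquad \|v\|\le C\max_{1\le k\le m}|g_k|,\qquad \sum_{t=1}^n(vU)_t^2\ge cn\|v\|^2 .$$

*Proof:* We have $\|Q\|\le2^m$, and the $j$th coefficient of $1/Q$ is bounded by $\binom{j+m-1}{j}\rho^j\le C\rho^{j/2}$. Hence $|v_j|\le C\rho^{j/2}\|P\|$. The identities $P=Qv$ and $v=(1-a)g$ give

$$\|P\|\le C\max_{k\le m}|v_k|\le C\max_{k\le m}|g_k|.$$

The first two claims follow, the bound on $g_j$ by convolution with the coefficients of $1/(1-a)$. For the third, $PU=Q(vU)$, so A2 and causality give $cn\|P\|^2\le\sum_{t\le n}(PU)_t^2\le4^m\sum_{t\le n}(vU)_t^2$. ∎

The size of the recent past is measured by $Z_t\triangleq\max_{j\ge1}\rho^{j/4}|Y_{t-j}|$. A *scale* is a number $x\ge1/(2K)$.

*Lemma 2:* (i) $\mathbb P\{Z_t>\ell\}\to0$ as $\ell\to\infty$, uniformly over $t$, $\theta^*$ and regular noises.

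(ii) For every $L$ there is $L'\ge L$ with the following property, for any output sequence, scale $x$, $\theta\in\Theta$ and $k\le m$. If $Z_s\le Lx$ and $|\varepsilon_t(\theta)|\le3x$ for $s\le t<s+k$, then $Z_t\le L'x$ for $s\le t\le s+k$.

*Proof:* (i) Let $\ell\ge1$. If $|N_{t-j}|\le\ell\rho^{-j/8}$ for all $j\ge1$, then A1 and A2 give $|Y_{t-j}|\le C\ell\rho^{-j/8}$, so $Z_t\le C\ell$. By (2), the premise fails with probability at most $\sum_jK^2/\log^2(1+\ell\rho^{-j/8})$, which tends to zero.

(ii) From $Y_t=(aY)_t+(bU)_t+\varepsilon_t(\theta)$ we get $|Y_t|\le C(Z_t+x)$. Iterate $Z_{t+1}\le\max(|Y_t|,Z_t)$. ∎

Define a set of directions, and the corresponding projections of the past, by

$$\mathcal V\triangleq\{u=(u^a,u^b)\in\mathcal R^2:\|u^a\|+\|u^b\|=1\},\qquad w_t(u)\triangleq(u^aY)_t/x+(u^bU)_t .$$

We now choose four sets of constants, depending only on $(d,\rho,K,\alpha)$.

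1. By Lemma 1 and $|U_t|\le K$, there is $c_1\in(0,1)$ such that every $v\in\mathcal R$ with $1/2\le\|v\|\le1$ satisfies $|(vU)_t|\ge c_1$ at $c_1n$ or more times $t\le n$.

2. By Lemma 2(i) and Markov's inequality, there is $L$ such that the event
$$\mathcal E\triangleq\Big\{\#\{t\le n:Z_t>L/(2K)\}\le\frac{c_1n}{4(m+1)}\Big\}$$
has probability at least $1-\alpha/4$ for every regular noise. Take $L'$ from Lemma 2(ii).

3. By Lemma 1, there is $\kappa_1\in(0,1/2]$ such that $\|u^a\|<\kappa_1$ and $Z_t\le Lx$ imply $|(u^aY)_t|/x\le c_1/2$. There is then $\kappa\in(0,c_1/2]$ such that $\|u^a\|\ge\kappa_1$ implies $\max_{k\le m}|g_k|\ge K\kappa$ for $g=u^a/(1-a^*)$.

4. By Lemma 1, $\mathcal V$ is totally bounded in the norm $\sum_j\rho^{-j/4}(|u_j^a|+|u_j^b|)$. Hence there is a finite $\mathcal V_0\subset\mathcal V$ such that each $u\in\mathcal V$ has a neighbour $\tilde u\in\mathcal V_0$ with
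$$|w_t(u)-w_t(\tilde u)|\le\kappa/2\quad\text{whenever }Z_t\le L'x. \tag{4}$$

### B. The Confidence Regions

Fix twice continuously differentiable functions $\chi,f:\mathbb R\to[0,1]$. The function $\chi$ is even, equals one on $[-2,2]$ and vanishes outside $(-3,3)$. The function $f$ equals one on $[1/K,2]$ and vanishes outside $(1/(2K),3)$. Let $[y]$ denote $y$ clipped to $[-3,3]$. For an integer $p\ge3$, define the odd scores

$$\psi_0(y)\triangleq\sinh(p[y]/4),\qquad\psi_1(y)\triangleq\chi(y)\sinh(py/4),\qquad\xi(y)\triangleq f(y)^p-f(-y)^p,$$

and, for $1\le k\le m$,

$$F_k(y_0,\dots,y_k)\triangleq\xi(y_0)\,\chi(y_1)\cdots\chi(y_{k-1})\,\psi_1(y_k).$$

Let $\mathcal S\triangleq\{1+i(m+1):0\le i<\lfloor n/(m+1)\rfloor\}$ be the starting times of disjoint blocks of length $m+1$. A sequence $(X_i)$ *passes with tolerance* $\gamma$ if

$$\Big|\sum_iX_i\Big|\le\gamma\sum_i|X_i|+\lambda,\qquad\lambda\triangleq e^{2p}\sqrt n. \tag{5}$$

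The algorithm uses one more constant $p_0$, which is chosen last and sufficiently large. Until it is fixed, in the proof of Theorem 3, the constants $c,C$ depend on neither $p$ nor $p_0$.

> For each integer $p\ge p_0$ and each scale $x=2^j$ with integer $j\le e^p$, apply the following tests to the candidate $\theta\in\Theta$.
>
> 1. For each $u\in\mathcal V_0$, put $\iota_t=\mathrm{sign}(w_t(u))\,\mathbb 1\{|w_t(u)|\ge\kappa,\ Z_t\le L'x\}$. Test the sequence $X_t=\iota_t\,\psi_0(\varepsilon_t(\theta)/x)$, $t\le n$, with tolerance $\eta$.
>
> 2. Put $I_s=\mathbb 1\{Z_s\le Lx\}$. For each $1\le k\le m$, test the sequence $X_s=I_s\,F_k(\varepsilon_s(\theta)/x,\dots,\varepsilon_{s+k}(\theta)/x)$, $s\in\mathcal S$, with tolerance $\eta^2$.

Let $\widehat\Theta_1$ be the set of candidates that pass all tests of Step 1, and $\widehat\Theta_2$ the set of those that pass both steps. Since $|X_i|\le e^p$, every test with $e^p\ge\sqrt n$ is passed automatically. Membership is therefore decided by $O(\sqrt n)$ tests.

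*Theorem 2 (Guaranteed Confidence):* If $p_0$ is large enough, then $\mathbb P\{\theta^*\in\widehat\Theta_1\}\ge1-\alpha/4$ for every noise in $\mathcal D_\eta$, and $\mathbb P\{\theta^*\in\widehat\Theta_2\}\ge1-\alpha/4$ for every noise in $\mathcal I_\eta$.

*Proof:* At $\theta^*$ the residuals equal the noises, and $\iota_t$ and $I_t$ are $\mathcal F_{t-1}$-measurable. In both steps,

$$|\mathbb E[X_i\mid\mathcal F_{i-1}]|\le\gamma\,\mathbb E[\,|X_i|\mid\mathcal F_{i-1}].$$

For Step 1 this is (3). For Step 2 the expectation factorises by independence, and (3) applies to both $\xi$ and $\psi_1$.

Thus $\pm X_i-\gamma|X_i|$ are supermartingale differences, taken blockwise in Step 2, with range of length at most $2e^p$. By the Azuma–Hoeffding inequality, (5) fails with probability at most $2\exp(-e^{2p}/2)$. There are at most $Ce^p$ tests for each $p$, and the sum over $p\ge p_0$ is at most $\alpha/4$ for large $p_0$. ∎

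## III. Size of the Regions

In this section the noise is regular. We fix $p\ge p_0$ such that

$$\zeta\triangleq e^{4p}/\sqrt n\le1,$$

and note that $\lambda=\zeta ne^{-2p}$. We use the following consequence of Chebyshev's inequality a bounded number of times, always for sums that do not depend on the candidate.

**(M)** An adapted sum of at most $n$ terms, each bounded by $B$, is within $Be^p\sqrt n$ of the sum of their conditional means, except with probability $e^{-2p}$.

For $B=e^p$ this deviation equals $\lambda$. For $B=1$ it is at most $ne^{-3p}$.

### A. An Informative Scale

*Lemma 3:* One of the scales $x$ used with $p$ satisfies, for all $t$,

$$\mathbb P\{|N_t|>2x\mid\mathcal F_{t-1}\}\le e^{-p},\qquad\mathbb P\{x/K<|N_t|\le2x\mid\mathcal F_{t-1}\}\ge e^{-2p}. \tag{6}$$

*Proof:* Write $\bar\mu(y)=\mu((y,\infty))$. Let $j_0$ be the least integer with $\bar\mu(2^{j_0+1})\le e^{-p}/K$. By (2) it exists and $2^{j_0}>1/(2K)$. By minimality, $\bar\mu(2^{j_0})>e^{-p}/K$.

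For $J=\lfloor e^{2p/3}\rfloor$ and large $p$, (2) gives $\bar\mu(2^J)\le K/(J\log2)^2\le e^{-p}/(2K)$. Therefore some interval $(2^j,2^{j+1}]$ with $j_0\le j<J$ has $\mu$-mass at least

$$\frac{e^{-p}}{2K(J+\log_2(2K))}\ge Ke^{-2p}.$$

Take $x=2^j$ and apply the first condition in (2). ∎

From now on $x$ is this deterministic scale. Put

$$M_t\triangleq\mathbb E[\cosh(p[N_t/x]/4)\mid\mathcal F_{t-1}]\ge1.$$

By (6), the event $\{|N_t|>2x\}$ contributes at most $e^{3p/4}e^{-p}=e^{-p/4}$ to $M_t$. Also, on $\mathcal E$,

$$\sum_{s\in\mathcal S}I_s\ge\frac{n}{4(m+1)}. \tag{7}$$

### B. First-Order Localisation

For $\theta=(a,b)$, write $\tau\triangleq\|a-a^*\|+\|b-b^*\|/x$.

*Lemma 4:* For regular noise in $\mathcal D_\eta$, with probability at least $1-\alpha/4-Ce^{-2p}$, the event $\mathcal E$ occurs and every $\theta\in\widehat\Theta_1$ satisfies

$$p\tau\le C(\eta+\zeta). \tag{8}$$

*Proof:* We work on $\mathcal E$.

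*Excitation.* We first show that, for each $u\in\mathcal V_0$,

$$\sum_t|\iota_t|\ge c_0\,ne^{-2p} \tag{9}$$

with a constant $c_0>0$. If $\|u^a\|<\kappa_1$, then $\|u^b\|\ge1/2$. At least $c_1n/2$ times satisfy both $Z_t\le Lx$ and $|(u^bU)_t|\ge c_1$. At these times $|w_t(u)|\ge c_1/2\ge\kappa$, which gives (9).

Otherwise, let $g=u^a/(1-a^*)$ and choose $k\le m$ with $|g_k|\ge K\kappa$. For $s\in\mathcal S$,

$$w_{s+k}(u)=w^0+\sum_{l=0}^{k-1}g_{k-l}N_{s+l}/x,$$

where $w^0$ is $\mathcal F_{s-1}$-measurable. Let $B_s$ be the event that $|N_s|>x/K$ and that, for all $0\le l<k$, $|N_{s+l}|\le2x$ and $g_{k-l}N_{s+l}$ is zero or has the sign of $w^0$. Here $w^0=0$ counts as positive.

Successive conditioning, A3 and (6) give $\mathbb P\{B_s\mid\mathcal F_{s-1}\}\ge(4K)^{-m}e^{-2p}$. On $B_s\cap\{I_s=1\}$ we have $|w_{s+k}(u)|\ge\kappa$ and, by Lemma 2(ii), $Z_{s+k}\le L'x$. Hence $\iota_{s+k}\ne0$. Applying (M) to $\sum_sI_s\mathbb 1\{B_s\}$ and using (7) proves (9).

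*Drift.* Let $\Lambda(y)=y-\eta|y|$, which is increasing with slope at least $1-\eta$. Set

$$h\triangleq\frac{16\,(2\eta+3\zeta/c_0)}{(1-\eta)^2\,p}.$$

Then $h\le1$ for large $p_0$. Suppose $\iota_t\ne0$. By (3), the conditional mean of $\Lambda(\psi_0(\iota_tN_t/x))$ is at least $-2\eta M_t$.

The increment $\psi_0(y+h)-\psi_0(y)$ is always nonnegative, and it is at least $(ph/4)\cosh(py/4)$ for $0\le y\le2$. By A3, the event $\{0\le\iota_tN_t\le2x\}$ contributes at least $\frac{1-\eta}2(M_t-e^{-p/4})\ge\frac{1-\eta}4M_t$ to $M_t$. Consequently,

$$\mathbb E\big[\Lambda(\psi_0(\iota_tN_t/x+h))\mid\mathcal F_{t-1}\big]\ge\Big(\frac{(1-\eta)^2ph}{16}-2\eta\Big)M_t\ge\frac{3\zeta}{c_0}.$$

By (9) and (M), for all $u\in\mathcal V_0$,

$$\sum_t|\iota_t|\,\Lambda(\psi_0(\iota_tN_t/x+h))\ge3\lambda-\lambda>\lambda. \tag{10}$$

*Rejection.* Suppose that $\tau\ge2h/\kappa$. The direction $u=(a^*-a,\,(b^*-b)/x)/\tau$ belongs to $\mathcal V$, and $\varepsilon_t(\theta)/x=N_t/x+\tau w_t(u)$. Consider the test of Step 1 for its neighbour $\tilde u$. If $\iota_t\ne0$, then (4) gives $\iota_t\tau w_t(u)\ge h$, so $X_t\ge\psi_0(\iota_tN_t/x+h)$. By (10), $\sum_t\Lambda(X_t)>\lambda$, and (5) fails. Every accepted candidate therefore has $\tau<2h/\kappa$, which is (8). ∎

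### C. Second-Order Refinement

*Lemma 5:* For regular noise in $\mathcal I_\eta$, with probability at least $1-\alpha/2-Ce^{-p}$, every $\theta\in\widehat\Theta_2$ satisfies

$$p\,\|a-a^*\|\le C(\eta^2+\zeta).$$

*Proof:* We work on the event of Lemma 4, intersected with $\{\theta^*\in\widehat\Theta_2\}$. Let $\theta\in\widehat\Theta_2$. Fix $k\le m$ and write $F=F_k$. For a block $s$, put

$$y_i=N_{s+i}/x,\qquad D_i=(\varepsilon_{s+i}(\theta)-N_{s+i})/x,\qquad0\le i\le k.$$

Thus $X_s(\theta)=I_sF(y+D)$ and $X_s(\theta^*)=I_sF(y)$. Define

$$A_s\triangleq\mathbb E\big[f(|y_0|)^p\big],\qquad V\triangleq\sum_{s\in\mathcal S}I_sA_sM_{s+k}.$$

By (6), $A_s\ge e^{-2p}$. By (7), $V\ge cne^{-2p}$, and so $\lambda\le C\zeta V$.

*Taylor remainder.* Let $I_s=1$, and suppose that $y$ or $y+D$ lies in $[-3,3]^{k+1}$. Lemma 2(ii), applied to $\theta^*$ or to $\theta$ respectively, gives $Z_{s+i}\le L'x$ for $i\le k$. By Lemma 1 and (8), $|D_i|\le C\tau\le C/p$.

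For $j\le2$, the $j$th derivative of $\xi$ is bounded by $Cp^jf(|\cdot|)^{p-2}$, and that of $\psi_1$ by $Cp^j\cosh(p[\cdot]/4)$. On the segment from $y$ to $y+D$, the derivatives of $F$ of order $j$ are therefore bounded by $Cp^jW_s$, where

$$W_s\triangleq\big(f(|y_0|)+C_1/p\big)^{p-2}\cosh(p[y_k]/4)$$

for a suitable constant $C_1$. It follows that

$$|F(y)|+|F(y+D)|\le CW_s,\qquad|F(y+D)-F(y)-\nabla F(y)\cdot D|\le C(p\tau)^2W_s. \tag{11}$$

If neither point lies in the cube, both left-hand sides vanish. So (11) holds whenever $I_s=1$.

Since $A_s^{1/p}\ge e^{-2}$, independence and the inequalities of Jensen and Minkowski give

$$\mathbb EW_s\le\big(A_s^{1/p}+C_1/p\big)^{p-2}M_{s+k}\le e^{4+C_1e^2}A_sM_{s+k}. \tag{12}$$

Moreover, $W_s\le e^p$ for large $p$. By (M), $\sum_sI_sW_s\le CV+\lambda\le CV$.

*Mean of the linear term.* Put $\ell_s=I_s\nabla F(y)\cdot D$ and $g=(a^*-a)/(1-a^*)$. Then

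$$D_i=D_i^0+\sum_{l=0}^{i-1}g_{i-l}\,y_l,$$

where $D_i^0$ is the value obtained by setting the noises of the block to zero. It is $\mathcal F_{s-1}$-measurable. When $I_s=1$, Lemmas 1 and 2(ii) bound $|D_i^0|$ and all $|g_j|$ by $C\tau$.

Expand $\mathbb E[\ell_s\mid\mathcal F_{s-1}]$ accordingly. Each term factorises over the coordinates of $y$. The term with $(i,l)=(k,0)$ is

$$I_s\,g_k\;\mathbb E[y_0\xi(y_0)]\prod_{0<j<k}\mathbb E\chi(y_j)\;\cdot\mathbb E\psi_1'(y_k).$$

Here $\mathbb E[y_0\xi(y_0)]\ge A_s/(2K)$ by the support of $f$. By (6), $\mathbb E\chi(y_j)\ge1/2$ and

$$\mathbb E\psi_1'(y_k)\ge\tfrac p4\big(M_{s+k}-e^{-p/4}\big)-Ce^{-p/4}\ge\tfrac p8M_{s+k}.$$

Every other term contains the mean of an odd score. This is $\mathbb E\psi_1(y_k)$ if $i<k$, and $\mathbb E\xi(y_0)$ if $i=k$. By (3) and (12), such a term is at most $CI_s\eta\tau\,\mathbb E|\partial_iF(y)|\le CI_s\eta p\tau A_sM_{s+k}$ in modulus. Summing over blocks,

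$$\Big|\sum_s\mathbb E[\ell_s\mid\mathcal F_{s-1}]\Big|\ge cp|g_k|V-C\eta p\tau V. \tag{13}$$

*Fluctuation of the linear term.* We can write

$$\ell_s=\sum_{j\ge1}\Big((a_j^*-a_j)R_{s,j}+\frac{b_j^*-b_j}{x}R'_{s,j}\Big),$$

where

$$R_{s,j}=I_s\sum_i\partial_iF(y)\,Y_{s+i-j}/x,\qquad R'_{s,j}=I_s\sum_i\partial_iF(y)\,U_{s+i-j}.$$

These variables do not depend on $\theta$. They vanish unless $I_s=1$ and $y$ lies in the cube, so Lemma 2(ii) bounds them by $Ce^p\rho^{-j/4}$. Their conditionally centred sums over $s$ thus have expected modulus at most $Ce^p\rho^{-j/4}\sqrt n$. By Lemma 1, their coefficients in $\ell_s$ are at most $C\tau\rho^{j/2}$. Summing over $j$ and using Markov's inequality, we obtain, except with probability $Ce^{-p}$ and for all $\theta\in\Theta$ simultaneously,

$$\Big|\sum_s\big(\ell_s-\mathbb E[\ell_s\mid\mathcal F_{s-1}]\big)\Big|\le\tau\lambda. \tag{14}$$

*Conclusion.* Both $\theta$ and $\theta^*$ pass the test with tolerance $\eta^2$. By (11),

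$$\Big|\sum_s\ell_s\Big|\le C\eta^2V+2\lambda+C(p\tau)^2V.$$

Combining this with (13), (14), $\lambda\le C\zeta V$ and (8) gives

$$p|g_k|\le C\big(\eta^2+\zeta+\eta p\tau+(p\tau)^2\big)\le C(\eta^2+\zeta).$$

This holds for every $k\le m$, and Lemma 1 completes the proof. ∎

*Theorem 3 (Size):* There is a choice of $p_0$, depending only on $(d,\rho,K,\alpha)$, such that each of the following holds with probability at least $1-\alpha$.

(i) For regular noise in $\mathcal D_\eta$, all $\theta\in\widehat\Theta_1$ satisfy $\|a-a^*\|\le Cr_n(\eta)$ and $\|b-b^*\|\le C(\eta+n^{-1/2})$.

(ii) For regular noise in $\mathcal I_\eta$, all $\theta\in\widehat\Theta_2$ satisfy $\|a-a^*\|\le Cr_n(\eta^2)$ and $\|b-b^*\|\le C(\eta+n^{-1/2})$.

*Proof:* Fix $p_0$ so large that all preceding requirements hold, and that the exponentially small probabilities in Lemmas 4 and 5 are each at most $\alpha/8$. If $n<e^{8p_0}$, the claims follow from the boundedness of $\Theta$.

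Otherwise, Lemma 4 with $p=p_0$ gives the bound on $b$, because $x\le2^{e^{p_0}}$. For the bound on $a$, let $\gamma=\eta$ in (i) and $\gamma=\eta^2$ in (ii). Take

$$p=\max\big\{p_0,\ \lfloor\tfrac14\log(\gamma\sqrt n)\rfloor\big\},$$

with $p=p_0$ if $\gamma=0$. Then $\zeta\le\min(1,\gamma+Cn^{-1/2})$ and $p\ge c\log(e+\gamma\sqrt n)$. Apply Lemma 4 for (i) and Lemma 5 for (ii). The failure probabilities sum to at most $\alpha$. ∎

*Remark 1 (On the Plant):* The level $x$ cancels in the bound for $a$ because past outputs grow with the noise. The input does not, and (8) gives only $\|b-b^*\|\le Cx(\eta+\zeta)/p$. For Gaussian noise $x\le C\sqrt p$, so the plant is also identified consistently. For Laplace noise this is impossible, as shown below.

## IV. Limits of Robustification

### A. Dynamics Imitated by Independent Noise

The next result shows that a small error in the model can be concealed by independent noises, each of which is nearly Gaussian.

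*Theorem 4 (Indistinguishability):* There is a constant $c_*>0$ with the following property. Let $\theta^*,\theta'\in\Theta$ and $\delta=\|a^*-a'\|+\|b^*-b'\|$. Let $\mathsf P$ be the law of $(\varepsilon_t(\theta'))_{t\le n}$ when the data come from $\theta^*$ with i.i.d. standard normal noise.

(i) If $\delta\le c_*r_n(\eta)$, then $\mathsf P$ is within total variation distance $\alpha$ of the law of a regular noise in $\mathcal D_\eta$.

(ii) If $\delta\le c_*r_n(\eta^2)$, then $\mathsf P$ is within total variation distance $\alpha$ of a mixture of laws of regular noises in $\mathcal I_\eta$.

*Proof:* Note that $\delta\le2c_*$. The constants $C$ below do not depend on $c_*$, once it is small.

*The residual law.* The vector $y=\varepsilon(\theta')$ satisfies

$$N=(1+g)y+(gb'+b'-b^*)U,\qquad g=\frac{a'-a^*}{1-a'}.$$

The deterministic term is bounded by $C\delta$, and $|g_j|\le C\delta\rho^{j/2}$ by Lemma 1. Let $\phi$ be the standard normal density. The density of $\mathsf P$ is then proportional to $e^{\Psi(y)}\prod_t\phi(y_t)$, where

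$$\Psi(y)=\sum_{s\le t}J_{st}y_sy_t+\sum_tJ_ty_t,\qquad|J_{st}|\le C\delta\rho^{(t-s)/2},\quad|J_t|\le C\delta. \tag{15}$$

Exchanging the roles of $\theta^*$ and $\theta'$ expresses $y$ through $N$ with the same bounds. So the one- and two-dimensional marginals of $\mathsf P$ are normal with mean $O(\delta)$ and covariance $I+O(\delta)$. Their $\chi^2$-divergences from the standard normal law are at most $C\delta^2$, because this divergence is smooth in the mean and covariance near its minimum at $(0,I)$.

*Truncation.* Let $\gamma=\eta$ in (i) and $\gamma=\eta^2$ in (ii). Put $T=0$ if $\gamma\sqrt n\le1$, and $T^2=16\log(e+\gamma\sqrt n)$ otherwise. In both cases,

$$\delta T^2\le32c_*\gamma. \tag{16}$$

Set $\bar y_t=y_t\mathbb 1\{|y_t|\le T\}$, and let $\mathsf Q$ have density proportional to $e^{\Psi(\bar y)}\prod_t\phi(y_t)$.

By (15), the terms of $\Psi(\bar y)$ that involve a given coordinate have total modulus at most $C\delta T^2$. Under $\mathsf Q$, the density of any one or two coordinates, given all the others, is therefore within a factor $e^{\pm C\delta T^2}$ of the standard normal density. By averaging, the same holds given any subset of the others. In particular, the one- and two-dimensional marginals of $\mathsf Q$ have $\chi^2$-divergence at most $C\delta^2T^4$ from the standard normal law.

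The normalising constants cancel in the symmetrised Kullback–Leibler divergence, so

$$\mathrm{KL}(\mathsf P\|\mathsf Q)+\mathrm{KL}(\mathsf Q\|\mathsf P)=(\mathbb E_{\mathsf P}-\mathbb E_{\mathsf Q})\,[\Psi(y)-\Psi(\bar y)].$$

The function in brackets is a linear combination of the functions $y_sy_t-\bar y_s\bar y_t$ and $y_t-\bar y_t$, with absolute coefficients summing to at most $Cn\delta$. Each involves at most two coordinates and has $L^2$-norm at most $Ce^{-T^2/8}$ under the standard normal law. Compare its means under $\mathsf P$ and $\mathsf Q$ with its standard normal mean, using the Cauchy–Schwarz inequality and the two $\chi^2$ bounds. This gives

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le Cn\delta^2(1+T^2)e^{-T^2/8}\le Cc_*^2,$$

where the last step uses $\sqrt n\,\delta\le c_*(1+\gamma\sqrt n)/\log(e+\gamma\sqrt n)$. By Pinsker's inequality, $\mathsf P$ and $\mathsf Q$ are within total variation distance $\alpha$ for small $c_*$.

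*Part (i).* A density within a factor $e^{\pm\eta}$ of an even density has asymmetric deviation at most $\tanh\eta\le\eta$. By (16), for small $c_*$, the conditional density of $y_t$ under $\mathsf Q$, given the past, is within such a factor of $\phi$. Thus A3 holds. Condition (2) holds with half-normal $\mu$ and $\sigma_t=1$, since $e^\eta\le K$.

*Part (ii).* We show that $\mathsf Q$ is itself a mixture of the required kind. For $0\le q\le1/16$ and i.i.d. fair signs $\omega_1,\omega_2,\dots$, define

$$S_\omega(v)\triangleq1+\sum_{l\ge1}\omega_l\sqrt{q^l/l!}\;v^l,\qquad|v|\le1.$$

Then $|S_\omega-1|\le\frac43\sqrt q\le\frac13$, and

$$|\log S_\omega|\le2\sqrt q,\qquad\mathbb E_\omega[S_\omega(v)S_\omega(v')]=e^{qvv'}. \tag{17}$$

Apply (17) to each pair $s<t$, using a separate independent sign sequence and

$$q=|J_{st}|T^2,\qquad v=\bar y_s/T,\qquad v'=\mathrm{sign}(J_{st})\,\bar y_t/T.$$

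The case $T=0$ is trivial, and $q\le1/16$ for small $c_*$ by (16). Collecting the factors that belong to each coordinate, we find

$$e^{\Psi(\bar y)}\prod_t\phi(y_t)=\mathbb E_\omega\prod_t\phi(y_t)\,e^{\Psi_{t,\omega}(y_t)}.$$

By (15)–(17), for small $c_*$,

$$|\Psi_{t,\omega}|\le C\delta T^2+C\sqrt\delta\,T\sum_{j\ge1}\rho^{j/4}\le C\sqrt{c_*}\,\eta\le\eta/2.$$

Normalise each factor, and reweight the law of $\omega$ by the product of the normalising constants. This exhibits $\mathsf Q$ as a mixture of product laws whose marginal densities are within a factor $e^{\pm\eta}$ of $\phi$. As in part (i), each of them is regular and belongs to $\mathcal I_\eta$. ∎

### B. Minimax Optimality

*Proof of Theorem 1:* The upper bounds are Theorems 2 and 3.

For the lower bounds, take any region with coverage $1-\alpha$ for the regular noises of the class. Let the data come from $\theta^*=(0,0)$ with standard normal noise. Given the input, the data and the residuals $\varepsilon(\theta')$ determine each other. Coverage is also preserved under mixtures. So any $\theta'$ satisfying the relevant condition of Theorem 4 belongs to the region with probability at least $1-2\alpha$. Both $\theta^*$ and $\theta'$ then belong to it with probability at least $1-3\alpha>\alpha$.

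Let $c'=\min(c_*,\rho/2)$, and let $\gamma=\eta^2$ or $\eta$ according to the class. The choice $\theta'=(c'r_n(\gamma)z,\,0)\in\Theta$ gives the lower bound for $a$. The choice $\theta'=(0,\,c'n^{-1/2}z)$ shows that the $b$-diameter is at least $c'n^{-1/2}$.

Finally, let the noise be i.i.d. with the Laplace density $e^{-|y|}/2$, and take $\theta'=(0,\,\rho\eta z/K)$. Its residuals are independent Laplace variables shifted by at most $\eta$. Their densities are within a factor $e^{\pm\eta}$ of the centred one, so they form a regular noise in $\mathcal I_\eta$. The same data law thus arises from $\theta^*$ and from $\theta'$, and the region contains both with probability at least $1-2\alpha>\alpha$. Hence the $b$-diameter is at least $\rho\eta/K$. ∎

### C. Consequence for Robust SPS

The technique of [1] can be applied to any test on residuals, including SPS for general linear systems [3]. It draws a set $\mathcal U$ that contains each time independently with probability $\eta/(1+\eta)$. A candidate is retained if the test accepts its residuals after *some* change of their signs on $\mathcal U$.

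*Corollary 1:* Take any, possibly randomised, test that accepts a vector with probability at least $1-\alpha$ whenever its entries are independent and symmetric. Robustify it as above. Under i.i.d. standard normal noise, each $\theta'\in\Theta$ with $\|a^*-a'\|+\|b^*-b'\|\le c_*r_n(\eta)$ is retained with probability at least $1-2\alpha$.

*Proof:* Let $y$ have the law $\mathsf Q$ from the proof of Theorem 4(i). Given $|y_t|$ and all other coordinates, $\mathrm{sign}(y_t)$ has conditional mean at most $\eta$ in modulus. The same bound holds for its conditional mean $\eta_t$ given all magnitudes and the earlier signs.

Apply the symmetrising operator of [1, Lemma 1] sequentially: if $y_t$ has the sign of $\eta_t$, flip it with probability $|\eta_t|/(1+|\eta_t|)$. These flips can be coupled with $\mathcal U$ so that they occur only on $\mathcal U$. Each resulting sign is fair, given all magnitudes and everything drawn earlier. Conditionally on the magnitudes, the resulting entries are therefore independent and symmetric, and the test accepts them with probability at least $1-\alpha$. Passing from $\mathsf Q$ to $\mathsf P$ costs at most $\alpha$. ∎

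At $\eta=n^{-1/4}$, for example, the $a$-diameter of $\widehat\Theta_2$ is of order $n^{-1/2}$. For sign enumeration it is at least of order $n^{-1/4}/\log n$, already for white Gaussian output.

## V. Conclusions

We have determined the minimax size of confidence regions for stable open-loop linear systems under bounded asymmetric deviation, with size measured on regular noise. For the plant, asymmetry imposes a worst-case error of order $\eta$ that more data cannot remove. For the noise model, its effect is quadratic under independence and linear under dependence, and in both cases it vanishes logarithmically. Sign enumeration does not achieve the quadratic order.

The regions were designed to establish the rates. Their coverage is conservative, their constants are very large, and they have not been tested numerically. Practical tuning, closed-loop operation, and the optimal size when the noise magnitudes have no common shape remain open.
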